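# Linearly Constrained Bilevel Optimization: Exact Universality and No Dimension-Free First-Order Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kornowski, Padmanabhan, Wang, Zhang and Sra asked whether linearly constrained bilevel programs admit dimension-free first-order rates for Goldstein stationarity without an oracle for the exact dual solution. We prove that they do not, even for randomized algorithms, exact gradients and a quadratic lower level.

We also determine the complexity up to an absolute constant for a normalized class of programs. In this class the lower level is a quadratic with condition number $\kappa\ge144$ over a known polyhedron, and the upper level is linear in the lower-level variable. For $\epsilon\le\delta$ below an absolute constant and upper-level dimension $d\ge\mathrm{poly}(\kappa/\epsilon)$, finding a $(\delta,\epsilon)$-stationary point takes
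$$\Theta\big(\sqrt\kappa\,\delta^{-1}\epsilon^{-3}\log d\big)$$
gradient calls. The lower-level dimension is unrestricted in these results.

The tight bound rests on a representation theorem. Every continuous piecewise affine function on a cube is exactly the hyperobjective of a program whose lower level is a Euclidean projection onto a simplicial cone. The Lipschitz bound read off from the data of this program exceeds the true constant by a factor arbitrarily close to $2$, and no smaller factor works in general.

## 1 Introduction

A linearly constrained bilevel program has the form
$$\text{minimize}_{x\in\mathbb R^d}\ F(x):=f(x,y^*(x))\quad\text{subject to}\quad y^*(x)=\arg\min_{y:\ By\ge Ax+b}g(x,y),\tag{1.1}$$
where $f$ and $g$ are smooth and $g(x,\cdot)$ is strongly convex. Such programs describe optimization layers in neural networks [1] and leader–follower models of resource allocation. The hyperobjective $F$ can have kinks wherever the set of active constraints changes.

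Kornowski, Padmanabhan, Wang, Zhang and Sra [2] gave first-order methods for (1.1) by treating $F$ as a general Lipschitz function. They reach a $(\delta,\epsilon)$-Goldstein stationary point with $\widetilde O(d\delta^{-1}\epsilon^{-3})$ gradient calls. They also state a dimension-free bound $\widetilde O(\delta^{-1}\epsilon^{-4})$, provided an oracle supplies the exact lower-level multiplier. They ask whether this oracle can be removed, and whether the rate can be brought down to $\delta^{-1}\epsilon^{-3}$. Zhao et al. [3] obtain the latter rate, up to logarithms, by assuming that the active set is identified correctly.

One might hope for more. The hyperobjective is built from smooth functions and an explicit polyhedron, and in convex optimization this kind of structure overcomes black-box lower bounds [4]. We therefore ask:

> *Does the structure of linear constraints make a hyperobjective any simpler, or any easier to optimize, than a general Lipschitz function?*

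We give negative answers in two precise senses. Every piecewise affine function occurs as a hyperobjective. The black-box rate $\delta^{-1}\epsilon^{-3}$ also persists for $\epsilon\le\delta$, and it is multiplied by a factor that grows with the dimension.

### 1.1 Our contributions

All our constructions have $A=0$, a matrix $B$ of full row rank, and a quadratic $g$.

**(1) Exact universality.** Our first result identifies functions that arise as hyperobjectives.

**Theorem 1.1** (Informal; cf. Theorem 3.1). *Let $\phi$ be piecewise affine on a cube, with Lipschitz constant less than $L$. There are an invertible $B$, a matrix $P$ with $\|P\|\le2$, and vectors $q$ and $c$ with $\|c\|\le L$, such that on the cube*
$$\phi(x)=\langle c,y^*(x)\rangle,\qquad y^*(x)=\arg\min_{By\ge0}\tfrac12\|y-Px-q\|^2 .$$

The bounds depend neither on the dimension nor on the number of pieces. Exactness matters here, because a uniform approximation can have entirely different stationary points.

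**(2) The oracle complexity.** A bilevel algorithm can probe $g$ far from the lower-level solution, so it sees much more than a black box for $F$. We show that a hard function can still be concealed in a quadratic $g$ (Theorem 4.2). This gives the following.

**Theorem 1.2** (Informal; cf. Theorem 5.1). *Consider the normalized quadratic programs of Assumption 2.1. Let $\kappa\ge144$, let $\epsilon\le\delta$ be sufficiently small, and let $d\ge\mathrm{poly}(\kappa/\epsilon)$. The optimal randomized algorithm needs $\Theta(\sqrt\kappa\,\delta^{-1}\epsilon^{-3}\log d)$ gradient calls to find a $(\delta,\epsilon)$-stationary point.*

The outer cost $\delta^{-1}\epsilon^{-3}$ and the inner cost $\sqrt\kappa\log d$ therefore multiply. Warm starts and single-loop schemes cannot avoid this. Neither can Hessian–vector products, which for a quadratic are differences of gradients.

**(3) No dimension-free rate.** The matrix $B$ behind Theorem 1.2 may be ill conditioned. A separate construction shows that the dependence on $d$ does not come from nearly dependent constraints.

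**Theorem 1.3** (Informal; cf. Theorem 5.4). *Finding a $(1,1/8)$-stationary point requires $\Omega(\log d)$ gradient calls. This holds even when the smoothness, strong convexity and Lipschitz parameters, the initial gap, the row norms of $B$ and $1/\sigma_{\min}(B)$ are all controlled by absolute constants.*

This answers the question of [2] in the negative.

### 1.2 Related work

The closest algorithms are those of [2, 3]. Khanduri et al. [5] and Phan and Wang [6] give Goldstein guarantees in perturbed and stochastic settings. Our matching upper bound combines known tools: the value-function penalty [7], randomized smoothing [8], and the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [9].

For general Lipschitz functions, the rate $\delta^{-1}\epsilon^{-3}$ is due to Zhang et al. [10]. Kornowski [11] proved it optimal for zero-respecting algorithms, and we do not claim that exponent as new. His result does not apply to algorithms that query $g$, and it involves neither $\kappa$ nor $d$.

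Our hard function uses Nemirovski's staggered maximum [12]. Robust zero-chains, and the use of a regularizer to control distant points, come from Carmon et al. [13]. The lower-level chain is a block version of Nesterov's [14]. A $\log d$ barrier for matrix–vector queries was proved for eigenvector computation by Simchowitz, El Alaoui and Recht [15].

Inverse parametric programming represents piecewise affine maps as linear images of solutions of convex programs [16]. It does so through convex decompositions, whose constants are not bounded by the Lipschitz constant of the map. Goujon [17] and Murari, Furuya and Schönlieb [18] prove that norm-constrained networks approximate Lipschitz maps uniformly, the latter by way of reflected proximal maps. Theorem 3.1 gives exactness, a sharp constant and linearly independent constraints together. Its geometric input is the folding theorem of Zalgaller and Krat [19, 20, 21].

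## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. We write $\Pi_{\mathcal X}$ for the orthogonal projector onto a subspace $\mathcal X$, and $\mathrm{clip}(t,a,b)$ for the point of $[a,b]$ nearest to $t$. Piecewise affine maps are continuous and have finitely many pieces. "Large $d$" means that $d$ exceeds an absolute constant.

Let $\partial F$ denote the Clarke subdifferential, and set
$$\partial_\delta F(x)=\mathrm{conv}\bigcup_{\|x'-x\|\le\delta}\partial F(x').$$
The point $x$ is *$(\delta,\epsilon)$-stationary* if $\mathrm{dist}(0,\partial_\delta F(x))\le\epsilon$.

Suppose $Q\succ0$, and let $y(w)$ minimize $\frac12y^\top Qy-\langle w,y\rangle$ over a closed convex set. Adding the optimality conditions at $w$ and $w'$ gives
$$\|Q^{1/2}(y(w)-y(w'))\|\le\|Q^{-1/2}(w-w')\|.\tag{2.1}$$

### 2.1 Assumptions

**Assumption 2.1.** The class $\mathcal Q(d,\kappa)$ consists of the programs (1.1), of any finite lower-level dimension, with the following properties.

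1. $g(x,y)=\frac12y^\top Qy-\langle Px+q,y\rangle$, where $I\preceq Q\preceq\kappa I$.
2. $A=0$, and $B$ has full row rank.
3. $f(x,y)=\langle c,y\rangle+\Psi(x)$, where $\Psi$ is smooth and $\|Q^{-1/2}c\|\,\|Q^{-1/2}P\|+\mathrm{Lip}(\Psi)\le1$.
4. $F(0)-\inf F\le1$.

By (2.1), the third condition makes $F$ $1$-Lipschitz.

**Assumption 2.2.** An algorithm for $\mathcal Q(d,\kappa)$ is given $f$, $B$, $b$ and $y^*(0)$. A *call* returns the exact value and gradient of $g$ at any pair $(x,y)$, feasible or not. The algorithm may be randomized, and its other computations are free.

## 3 Linear inequality constraints: representing Lipschitz functions exactly

**Theorem 3.1.** *Let $\phi:[-D,D]^n\to\mathbb R^{n'}$ be piecewise affine with Lipschitz constant less than $1$, and let $\pi$ be the projection onto this cube. There are an integer $M$, an invertible $B\in\mathbb R^{M\times M}$, a vector $q$, and matrices $E,H$ of norm at most $1$ with the following properties. For every $z\in\mathbb R^n$, the solution $y(z)$ of*
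$$\min_{By\ge0}\ \tfrac12\|y\|^2-\langle2E^\top z+q,y\rangle+\|z\|^2\tag{3.1}$$
*satisfies $Hy(z)=\phi(\pi z)$, and the optimal value of (3.1) does not depend on $z$.*

Theorem 1.1 follows by scaling. The constant optimal value will let us attach (3.1) to a larger lower-level problem without disturbing the variables that produce $z$.

The factor $2$ is optimal. Suppose $|z|=\langle c,y(z)\rangle$ on $[-1,1]$, where $y(z)$ is the projection of $zp+q$ onto a polyhedron. The slopes $\pm1$ then equal $c^\top\Pi_\pm p$ for two orthogonal projectors $\Pi_\pm$. Since $\|\Pi_+-\Pi_-\|\le1$, we get $\|c\|\|p\|\ge2$.

### 3.1 Main technical ideas

We first complete $\phi$ to a map that is an isometry on each piece.

**Fact 3.2** (Zalgaller [19], Krat [20]; see also [21]). *Let each simplex of a finite $n$-dimensional simplicial complex carry a Euclidean metric, with the metrics agreeing on common faces. Then there is a continuous map from the complex to $\mathbb R^n$ that is an affine isometry on each simplex of some finite subdivision.*

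A piecewise isometry preserves distances within a piece and can only shorten the others. After homogenization, this becomes an entrywise inequality between Gram matrices.

A *conic cover* of $\mathbb R^n$ is a list of vectors $z_1,\dots,z_M$ with a family of index sets, each indexing a basis, whose cones cover $\mathbb R^n$. Two indices, possibly equal, are *adjacent* if some set of the family contains both. A symmetric matrix $\Gamma$ is *admissible* if
$$\Gamma_{ij}\ge\langle z_i,z_j\rangle\ \text{ for all }i,j,\qquad\text{with equality for adjacent }i,j .$$
In that case $\lambda^\top\Gamma\lambda\ge\|\sum_i\lambda_iz_i\|^2$ for all $\lambda\ge0$, with equality when $\lambda$ is supported on one cone. Minimizing this quadratic therefore selects the right piece. The next lemma makes the quadratic strongly convex.

**Lemma 3.3.** *Given finitely many hyperplanes through the origin, there is a conic cover that has a positive definite admissible matrix and in which no cone crosses any of the hyperplanes.*

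Appendix A proves the lemma and the theorem.

## 4 Linear inequality constraints: concealing a hard function in a quadratic

**Definition 4.1.** Let $\delta,\epsilon\in(0,1]$ and $K\ge\max\{k,1/\epsilon\}$. A *$(k,\delta,\epsilon,K)$-chain* is a $1$-Lipschitz piecewise affine function $h:\mathbb R^k\to\mathbb R$ with $h(0)-\inf h\le1$ and the following properties.

- **(C1)** Let $0\le i<k$. Suppose $\xi$ and $\xi'$ agree in coordinates $1,\dots,i+1$, and $|\xi_l|,|\xi'_l|\le1/K$ for all $l>i$. Then $h(\xi)=h(\xi')$.
- **(C2)** If $|\xi_l|\le1/K$ for all $l>k/2$, then $\mathrm{dist}(0,\partial_\delta h(\xi))\ge\epsilon$.
- **(C3)** $\langle s,\xi\rangle\ge-K$ for all $\xi$ and all $s\in\partial h(\xi)$.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that the following holds for large $d$. Suppose a $(k,\delta,\epsilon,K)$-chain exists, with $k\ge2$, $\kappa\ge144$ and $K,\kappa\le d^{1/200}$. Consider an algorithm that makes at most $c_0k\sqrt\kappa\log d$ successive batches of at most $d^{1/10}$ simultaneous calls. On some instance of $\mathcal Q(d,\kappa)$, its output fails to be $(\delta/2,\epsilon/400)$-stationary with probability at least $0.99$. On this instance $f$ is $1$-Lipschitz and $y^*$ is $6$-Lipschitz.*

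### 4.1 Main technical ideas

The coordinates of $h$ are placed along hidden directions, each obtained from the previous one by $\ell\asymp\sqrt\kappa\log d$ applications of a random rotation $W$. The exact lower-level solution contains $W^\ell x$, damped by only a small power of $d$. An algorithm has to apply $W$ one step at a time.

The constraints must recognize the hidden directions, yet the algorithm knows the constraints. We resolve this with a public codebook. It contains noisy images of the hidden directions under a tall random matrix $V$, among exponentially many decoys. No vector in the range of $V$ correlates with a decoy, so decoding is unambiguous. The decoys are also numerous enough that the codebook is useless to the algorithm.

To make this precise, set
$$m=d^2,\qquad\beta=d^{-1/4},\qquad\nu=d^{-1/10},\qquad N=\lceil e^{14m\beta}\rceil .$$

- Let $W$ be a Haar orthogonal $d\times d$ matrix, and put $w_r=W^re_1$.
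- For $1\le i\le k+1$, put $r_i=(i-1)\ell$. Let $\bar u_i$ be the normalized component of $w_{r_i}$ orthogonal to $w_0,\dots,w_{r_i-1}$.
- Let $V\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries, independent of $W$.
- In the complete $N$-ary tree with levels $1,\dots,k+1$, choose a uniform path $a_1,\dots,a_{k+1}$ from the root $a_1$ to a leaf.
- Give the nodes on the path the codewords $v_{a_i}=V\bar u_i+\zeta_i$, with independent $\zeta_i\sim\mathcal N(0,I/m)$. Give every other node, called a *decoy*, an independent codeword $v_a\sim\mathcal N(0,2I/m)$.

The *codebook* is the family $(v_a)$, without the path. Since the $\bar u_i$ are orthonormal, its members are independent $\mathcal N(0,2I/m)$ vectors. In a *round of products*, an algorithm submits at most $d^{1/8}$ vectors to each of $W,W^\top,V,V^\top$ and receives their images.

**Lemma 4.3.** *Let $d$ be large, $1\le k\le d^{1/200}$ and $1\le\ell\le d^{1/100}$. There is a codebook such that*

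- **(a)** *$|\langle v_a,v_{a'}\rangle-2\cdot\mathbf 1[a=a']|\le\nu$ for all nodes $a,a'$.*

*Moreover, condition on this codebook, and let any randomized algorithm output $x$ after $t\le k\ell$ rounds of products. With $u_i:=V^\top v_{a_i}$, the following hold with probability at least $0.99$:*

- **(b)** *$\|V\|\le2$; $\|V^\top v_a\|\le\nu$ for every decoy $a$; $\|u_i-w_{r_i}\|\le\nu$ for all $i$; and $|\langle w_{r_i},w_{r_j}\rangle|\le\nu$ for $i\ne j$.*
- **(c)** *$|\langle u_i,x\rangle|\le2\nu\|x\|$ whenever $r_i>t$.*

Appendix B proves the lemma and the theorem.

## 5 Linear inequality constraints: the oracle complexity

### 5.1 Main result: matching bounds

Let $\mathcal T(d,\kappa,\delta,\epsilon)$ be the least number of calls with which some algorithm finds a $(\delta,\epsilon)$-stationary point with probability at least $1/2$ on every instance of $\mathcal Q(d,\kappa)$.

**Theorem 5.1.** *There are absolute constants $c_1,C_1>0$ such that, whenever $\kappa\ge144$, $0<\epsilon\le\delta\le c_1$ and $d\ge(\kappa/\epsilon)^{C_1}$,*
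$$c_1\frac{\sqrt\kappa\log d}{\delta\epsilon^3}\ \le\ \mathcal T(d,\kappa,\delta,\epsilon)\ \le\ C_1\frac{\sqrt\kappa\log d}{\delta\epsilon^3}.$$

The two remaining ingredients are proved in Appendix C.

**Lemma 5.2.** *Let $n\ge10^4$ be a multiple of $8$, let $J$ be an integer with $\sqrt n\le J\le n$, and put $k=nJ$. There is a $\big(k,\ \frac{\sqrt n}{16J},\ \frac1{320\sqrt n},\ 2k^2\big)$-chain.*

**Proposition 5.3.** *For $d,\kappa\ge1$ and $\delta,\epsilon\in(0,1/2]$, we have $\mathcal T=O\big(\sqrt\kappa\,\delta^{-1}\epsilon^{-3}\log\frac{d\kappa}{\delta\epsilon}\big)$.*

*Proof of Theorem 5.1.* Proposition 5.3 gives the upper bound.

For the lower bound, let $n$ be the largest multiple of $8$ with $1/(320\sqrt n)\ge400\epsilon$, and let $J=\min\{n,\lfloor\sqrt n/(32\delta)\rfloor\}$. If $c_1$ is small, then $n\ge10^4$ and $J\ge\sqrt n$. Since $n\asymp\epsilon^{-2}$ and $\epsilon\le\delta$, we have $k=nJ\asymp\delta^{-1}\epsilon^{-3}$. The chain of Lemma 5.2 has radius at least $2\delta$ and accuracy at least $400\epsilon$. Theorem 4.2 applies once $C_1$ is large enough. ∎

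### 5.2 Uniformly independent constraints

In the next statement the algorithm knows $f$, $B$ and $b$ and makes calls to $g$. It is not given $y^*(0)$, which lies within constant distance of the origin. We write $\lambda^*(x)$ for the lower-level multiplier.

**Theorem 5.4.** *There are absolute constants $c_2,C_2>0$ such that the following holds for large $d$. For every randomized algorithm making at most $c_2\log d$ calls, there is a program (1.1) on which its output fails to be $(1,1/8)$-stationary with probability at least $0.99$. This program has the following properties.*

1. *$f$ is $C_2$-Lipschitz and $C_2$-smooth.*
2. *$g$ is quadratic, $C_2$-smooth, and $C_2^{-1}$-strongly convex in $y$.*
3. *$A=0$, the rows of $B$ have norm at most $3$, and $BB^\top\succeq I$.*
4. *$y^*$ is $C_2$-Lipschitz, $\|y^*(x)\|+\|\lambda^*(x)\|\le C_2(1+\|x\|)$, and $F(0)-\inf F\le C_2$.*

The proof, in Appendix C.3, uses Lemma 4.3 with a single hidden direction and does not need Theorem 3.1.

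## 6 Limitations and future directions

Our lower bounds are stated in the upper-level dimension, as are the rates of [2]. The hard instances have a lower-level dimension at least exponential in $d$, and Theorem 3.1 gives no bound on its size. In Theorem 5.4 the row norms and the smallest singular value of $B$ are controlled, but its spectral norm is not. We have not proved these lower bounds for polynomially many constraints or for box constraints.

Theorem 5.1 requires $\epsilon\le\delta$. For smaller radii, monotonicity gives only $\Omega(\sqrt\kappa\,\epsilon^{-4}\log d)$. The matching upper bound is proved for the class $\mathcal Q(d,\kappa)$, and it counts calls to $g$ but not the work of projecting onto the polyhedron. The lower bounds do not cover oracles that return an entire Hessian.

# Appendix

## A Proofs from Section 3

### A.1 Proof of Lemma 3.3

Start with the vectors $\pm e_i$ and the orthants. The identity matrix is admissible for this cover.

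Process the hyperplanes one at a time. Suppose adjacent vectors $z_i,z_j$ lie strictly on opposite sides of the current hyperplane. Add a vector $z_*=\alpha z_i+\alpha'z_j$ on the hyperplane, where $\alpha,\alpha'>0$. Replace every index set $\sigma\supseteq\{i,j\}$ by the two sets $(\sigma\setminus\{i\})\cup\{*\}$ and $(\sigma\setminus\{j\})\cup\{*\}$. These index bases, and their cones have the old cone as their union.

Extend $\Gamma$ bilinearly, treating the index $*$ as the combination $\alpha e_i+\alpha'e_j$. The entrywise inequalities persist because $\alpha,\alpha'>0$. The required equalities persist because every old index adjacent to $*$ was adjacent to both $i$ and $j$. The extended matrix is positive semidefinite, and its kernel is spanned by $\omega=\alpha e_i+\alpha'e_j-e_*$.

The indices $i$ and $j$ are no longer adjacent. Adding $\eta(e_ie_j^\top+e_je_i^\top)$ with $\eta>0$ therefore preserves admissibility. This perturbation has the value $2\eta\alpha\alpha'>0$ at $\omega$, so the sum is positive definite for small $\eta$.

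Each step reduces the number of adjacent pairs strictly separated by the current hyperplane. The cones only shrink, so earlier hyperplanes stay uncrossed. The procedure thus terminates with the required cover. ∎

### A.2 Proof of Theorem 3.1

**Step 1: a piecewise isometry.** Choose $\theta$ with $\mathrm{Lip}(\phi)<\theta<1$, and triangulate the cube so that $\phi$ is affine on each simplex. The forms $\|v\|^2-\theta^{-2}\|\nabla\phi\,v\|^2$ are positive definite and agree on common faces. Let $\psi$ be the map that Fact 3.2 gives for these metrics, and define
$$\Phi(z)=\big(\theta^{-1}\phi(\pi z),\ \psi(\pi z),\ z-\pi z\big),\qquad z\in\mathbb R^n .$$
On each piece, the Jacobian of $\pi$ is a coordinate projector, so the Jacobian of $\Phi$ has orthonormal columns. Hence $\Phi$ is $1$-Lipschitz, and $\chi(z):=\|z\|^2-\|\Phi(z)\|^2$ is piecewise affine. For all $z,z'$,
$$\langle\Phi(z),\Phi(z')\rangle+\tfrac12\big(\chi(z)+\chi(z')\big)-\langle z,z'\rangle=\tfrac12\big(\|z-z'\|^2-\|\Phi(z)-\Phi(z')\|^2\big)\ge0.\tag{A.1}$$

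**Step 2: homogenization.** For a piecewise affine map $a$ on $\mathbb R^n$, the map $\hat a(z,t)=|t|\,a(z/|t|)$ extends to a continuous piecewise linear map on $\mathbb R^{n+1}$. By Lemma 3.3, there is a conic cover $(z_i,t_i)_{i\le M}$ of $\mathbb R^{n+1}$, with an admissible matrix $\Gamma^0\succ0$, such that $\hat\Phi$, $\hat\chi$ and $|t|$ are linear on each cone.

Let $\Phi_i,\chi_i,\phi_i$ be the values of $\hat\Phi,\hat\chi,\hat\phi$ at $(z_i,t_i)$. Homogeneity and continuity turn (A.1) into
$$\langle\Phi_i,\Phi_j\rangle+\tfrac12(|t_i|\chi_j+|t_j|\chi_i)\ge\langle z_i,z_j\rangle.\tag{A.2}$$
Equality holds for adjacent $i,j$. To see this, polarize the identity $\|\hat\Phi\|^2+|t|\hat\chi=\|z\|^2$ on their common cone.

**Step 3: the Gram matrix.** For $S>0$, put $s_i=S|t_i|+\chi_i/(2S)$ and
$$\Gamma_{ij}=\theta^2\Big(\langle\Phi_i,\Phi_j\rangle+s_is_j-\frac{\chi_i\chi_j}{4S^2}\Big)+(1-\theta^2)\Gamma^0_{ij}.$$
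Fix $S$ so large that $(1-\theta^2)\Gamma^0\succ\theta^2(\chi_i\chi_j)_{ij}/(4S^2)$. Then
$$\Gamma\succ(\langle\phi_i,\phi_j\rangle)_{ij}.\tag{A.3}$$
The bracket in the definition of $\Gamma_{ij}$ equals the left side of (A.2) plus $S^2|t_i||t_j|$, and $|t_i||t_j|=t_it_j$ for adjacent indices. So $\Gamma$ is admissible for the conic cover $(z_i,S't_i)$, where $S'=(\theta^2S^2+1-\theta^2)^{1/2}$. Let $Z$ have these vectors as its columns.

**Step 4: the program.** Set
$$B=(\Gamma+Z^\top Z)^{-1/2},\qquad H=[\phi_1\ \cdots\ \phi_M]\,B .$$
Let $E$ consist of the first $n$ rows of $ZB$, and let $q^\top$ be $2S'$ times its last row. Then $\|E\|\le1$, and $\|H\|\le1$ by (A.3).

In the variable $\lambda=By\ge0$, the objective of (3.1) equals
$$\tfrac12\big(\lambda^\top\Gamma\lambda-\|Z\lambda\|^2\big)+\|Z\lambda-(z,S')\|^2-S'^2 .$$
The first two terms are nonnegative. Both vanish when $\lambda$ expresses $(z,S')$ within a single cone of the cover. The optimal value is therefore $-S'^2$, and this $\lambda$ is the unique minimizer by strong convexity. Since $\hat\phi$ is linear on that cone, $Hy(z)=\sum_i\lambda_i\phi_i=\phi(\pi z)$. ∎

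## B Proofs from Section 4

### B.1 Proof of Lemma 4.3

We first work with a random codebook, which is shown to the algorithm, and we fix it at the end. We treat the output as a vector submitted in one further round.

Let $\mathcal K_t\subseteq\mathbb R^d$ be spanned by the $d$-dimensional vectors submitted in rounds $1,\dots,t+1$ or returned in rounds $1,\dots,t$. Put
$$\mathcal K_{t,r}=\mathcal K_t+\mathrm{span}(w_0,\dots,w_{r-1}).$$
For $t,r\le k\ell$, this space has dimension at most $d^{1/6}$. With $\eta=d^{-1/3}$, let $G_t$ be the event
$$\|\Pi_{\mathcal K_{s,r}}w_r\|\le(r+s)\eta\qquad\text{for all }0\le s\le t\text{ and }s<r\le k\ell .$$
Let $G_{-1}$ be the whole space. Note that $2k\ell\eta\le\beta$.

Let $\mathbb P_i$ be the law under which only $v_{a_1},\dots,v_{a_i}$ are generated from $V$, while the remaining path codewords are drawn like decoys. The true law is $\mathbb P_{k+1}$. The marginal law of $V$ does not depend on $i$, and neither does that of the codebook.

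**Step 1: if $r_i\le t$, then $\mathbb P_i(G_{t-1}\setminus G_t\mid\text{codebook})\le e^{-\Omega(d^{1/3})}$.**

Fix $r>t$. Condition on the algorithm's random seed, the codebook, the path, $V$, and $w_0,\dots,w_{r-1}$. Under $\mathbb P_i$, the codebook depends on $W$ only through $w_0,\dots,w_{r_i}$. So $W$ is conditionally Haar, subject to its values at $w_0,\dots,w_{r-2}$.

We use two standard properties. First, if the action of $W$ has been revealed adaptively on a subspace $\mathcal A$, then its restriction to $\mathcal A^\perp$ is a uniform isometry onto $(W\mathcal A)^\perp$. Second, a uniform unit vector in a space of dimension at least $d/2$ has projection at most $\eta$ onto any fixed space of dimension at most $d^{1/6}$, except with probability $e^{-\Omega(d^{1/3})}$.

Suppose $t\ge1$. Reveal the first $t-1$ rounds and the products with $W$ in round $t$. At this point $\mathcal A\subseteq\mathcal K_{t-1,r-1}$, so on $G_{t-1}$ we have $\|\Pi_{\mathcal A}w_{r-1}\|\le(r+t-2)\eta$.

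Next reveal the products with $W^\top$ in round $t$. They enlarge $\mathcal A$ by a uniformly random subspace of $\mathcal A^\perp$ of dimension at most $d^{1/8}$. This increases $\|\Pi_{\mathcal A}w_{r-1}\|$ by at most $\eta$, except with probability $e^{-\Omega(d^{1/3})}$.

The space $\mathcal K_{t,r}$ is now determined, and
$$w_r=W\Pi_{\mathcal A}w_{r-1}+W(I-\Pi_{\mathcal A})w_{r-1}.$$
The second term has length at most $1$ and a uniform direction in $(W\mathcal A)^\perp$. Hence $\|\Pi_{\mathcal K_{t,r}}w_r\|\le(r+t)\eta$, with the same exceptional probability.

For $t=0$, use this decomposition with $\mathcal A=\mathrm{span}(w_0,\dots,w_{r-2})$ and induct on $r$. In both cases a union bound over $r$ completes the step.

**Step 2: if $r_i>t$, then $\mathbb P_i$ and $\mathbb P_{i-1}$ give $G_t$ almost the same probability.**

Let $\mathcal F$ be generated by the seed, the codebook, $W$, the nodes $a_1,\dots,a_{i-1}$, the vectors $V\bar u_1,\dots,V\bar u_{i-1}$, and the answers in rounds $1,\dots,t$. Then $G_t\in\mathcal F$.

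Let $\mathcal X$ be spanned by $\bar u_1,\dots,\bar u_{i-1}$ and the vectors submitted to $V$ in those rounds. Let $\mathcal Y$ be spanned by the vectors submitted to $V^\top$ in those rounds. Under $\mathbb P_{i-1}$, the field $\mathcal F$ fixes $V\Pi_{\mathcal X}$ and $\Pi_{\mathcal Y}V$, and leaves $(I-\Pi_{\mathcal Y})V(I-\Pi_{\mathcal X})$ with its original Gaussian law. Hence
$$V\bar u_i\mid\mathcal F\ \sim\ \mathcal N\Big(\hat v,\ \tfrac{1-\omega}m(I-\Pi_{\mathcal Y})\Big),$$
where
$$\omega=\|\Pi_{\mathcal X}\bar u_i\|^2,\qquad\hat v=\Pi_{\mathcal Y}V\bar u_i+(I-\Pi_{\mathcal Y})V\Pi_{\mathcal X}\bar u_i .$$

The density $d\mathbb P_i/d\mathbb P_{i-1}$ is the density of $\mathcal N(V\bar u_i,I/m)$ relative to $\mathcal N(0,2I/m)$, evaluated at $v_{a_i}$. Under $\mathbb P_{i-1}$, given $\mathcal F$ and $V$, the node $a_i$ is a uniform child of $a_{i-1}$. Consequently
$$\mathbb E_{i-1}\Big[\frac{d\mathbb P_i}{d\mathbb P_{i-1}}\,\Big|\,\mathcal F\Big]=\frac1N\sum_{a\text{ child of }a_{i-1}}\Lambda(v_a).\tag{B.1}$$
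Here $\Lambda$ is the density of $\mathcal N(\hat v,\Sigma)$ relative to $\mathcal N(0,2I/m)$, and
$$\Sigma=\tfrac1m\big(I+(1-\omega)(I-\Pi_{\mathcal Y})\big)\preceq\tfrac2mI .$$

Write $\mathcal K=\mathcal K_{t,r_i}$. This space contains $\mathcal X$, $V^\top\mathcal Y$ and $w_0,\dots,w_{r_i-1}$. On $G_t$ we therefore have $\|\Pi_{\mathcal K}\bar u_i\|\le\|\Pi_{\mathcal K}w_{r_i}\|\le\beta$. Since $\Pi_{\mathcal Y}V=\Pi_{\mathcal Y}V\Pi_{\mathcal K}$, it follows that $\omega\le\beta^2$ and $\|\hat v\|\le2\|V\|\beta$.

Let $\mathcal E\in\mathcal F$ be the part of $G_t$ on which $\|\hat v\|\le4\beta$ and all codewords in (B.1) have norm at most $2$. Let $\mathcal B$ be the event that $\|V\|>2$ or that one of these codewords has norm above $2$. Then $G_t\setminus\mathcal E\subseteq\mathcal B$, and $\mathcal B$ has probability at most $(N+1)e^{-\Omega(m)}$ under either law.

On $\mathcal E$, for $\|v\|\le2$,
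$$\log\Lambda(v)\le\tfrac m4\big(\|v\|^2-\|v-\hat v\|^2\big)+\dim\mathcal Y+m\omega\le6m\beta .$$
Also on $\mathcal E$, the law $\mathcal N(\hat v,\Sigma)$ gives the ball of radius $2$ mass $1-e^{-\Omega(m)}$.

Consider the sets $\{v:\|v\|\le2,\ p(v)>0\}$, where $p$ is a polynomial of degree at most two. They have VC dimension at most $(m+1)^2$. Let $\mathcal D$ be the largest discrepancy on these sets between $\mathcal N(0,2I/m)$ and the empirical law of the $N$ codewords in (B.1). For $N$ independent samples, the expected discrepancy over a class of VC dimension $v_0$ is $O(\sqrt{v_0/N})$ [22, Theorem 8.3.23]. Thus $\mathbb E_{i-1}\mathcal D=O(m/\sqrt N)$.

The superlevel sets of $\Lambda$ within the ball belong to this class. Integrating over the levels shows that, on $\mathcal E$, the average (B.1) differs from $1$ by at most $e^{6m\beta}\mathcal D+e^{-\Omega(m)}$. Therefore
$$|\mathbb P_i(G_t)-\mathbb P_{i-1}(G_t)|\le e^{6m\beta}\,\mathbb E_{i-1}\mathcal D+e^{-\Omega(m)}+\mathbb P_i(\mathcal B)+\mathbb P_{i-1}(\mathcal B).\tag{B.2}$$
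By the choice of $N$, the right side is at most $e^{-d}$.

The codebook is $\mathcal F$-measurable and has the same law under both measures. So (B.2) also holds with every probability and expectation conditioned on the codebook. Its right side does not depend on the algorithm.

**Step 3: conclusion.** For each $s\le t$, take the largest $i$ with $r_i\le s$. Apply Step 2 to $G_{s-1}$ and to $G_s$ at every level above $i$, and then apply Step 1 under $\mathbb P_i$. Summing over $s$ bounds $\mathbb P_{k+1}(G_t^c\mid\text{codebook})$ by a quantity that does not depend on the algorithm and has expectation $o(1)$.

There are $\exp(O(km\beta))$ nodes, and both $k\beta$ and $d/m$ are $o(\nu^2)$. Each inequality in (a) fails with probability $e^{-\Omega(m\nu^2)}$. Each decoy is independent of $V$, so its projection onto the range of $V$ exceeds $\nu/2$ with probability $e^{-\Omega(m\nu^2)}$. A union bound gives (a) and the first two claims of (b) with probability $1-o(1)$. Finally,
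$$u_i-\bar u_i=(V^\top V-I)\bar u_i+V^\top\zeta_i$$
has norm $O(\sqrt{d/m})$ for all $i$, with probability $1-o(1)$.

By Markov's inequality, we can fix a codebook satisfying (a) for which all these conditional failure probabilities sum to at most $0.01$. On $G_t$ we have:

- $\|\bar u_i-w_{r_i}\|\le2\beta$ for all $i$;
- $|\langle w_{r_i},w_{r_j}\rangle|\le\beta$ for $i\ne j$;
- $|\langle w_{r_i},x\rangle|\le\beta\|x\|$ for $r_i>t$.

These give the rest of (b), and (c). ∎

### B.2 Proof of Theorem 4.2

Let $h$ be the chain, and set
$$\mu=\frac6{\sqrt\kappa},\qquad\ell=\Big\lfloor\frac{\log d}{50\mu}\Big\rfloor,\qquad\tau=\frac{\mu^2(1-\mu)^\ell}8,\qquad R=d^{1/50},\qquad\gamma=2R\nu .$$
Since $\mu\le1/2$, we have $\tau\ge d^{-1/20}$ for large $d$. Since $\gamma=2d^{-2/25}$ and $k\le K\le d^{1/200}$,
$$\tau(1/K-2\gamma)\ge2k\gamma.\tag{B.3}$$
Fix the codebook of Lemma 4.3. In Steps 1–3, assume that (b) holds. Then $U=[u_1\ \cdots\ u_k]$ satisfies $\|U^\top U-I\|\le4k\nu$, so its singular values lie in $[1/2,2]$.

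**Step 1: a decoder.** Let $z,z'\in\mathbb R^m$. Give the root the threshold $\theta_a=0$. Give every other node the threshold
$$\theta_a=\Big(2\gamma-\frac1k\max_{a'}|\langle v_{a'},z'\rangle|\Big)_+,$$
where $a'$ ranges over $a$ and its descendants. For $i\le k$, define
$$\hat\xi_i(z,z')=\max_{a\text{ at level }i}\big(\langle v_a,z\rangle-\theta_a\big)_+-\max_{a\text{ at level }i}\big(-\langle v_a,z\rangle-\theta_a\big)_+ .$$

Consider either of the two terms as a map into $\mathbb R^k$. On each piece, the nonzero rows of its Jacobian in $z$ are signed codewords from distinct levels, so this Jacobian has norm at most $2$ by (a). The rows of its Jacobian in $z'$ have norm at most $2/k$. Hence $\hat\xi$ is piecewise affine and $6$-Lipschitz.

We claim that
$$h\big(\hat\xi(Vx,\ \tau VW^\ell x)\big)=h(U^\top x)\qquad\text{for }\|x\|\le2R.\tag{B.4}$$

All descendants of a decoy are decoys. So every decoy has $\theta_a\ge\gamma\ge|\langle v_a,Vx\rangle|$ and contributes nothing. With $\xi=U^\top x$, it follows that $\hat\xi_i$ is $\xi_i$ soft-thresholded at $\theta_{a_i}$. In particular, $|\hat\xi_i|\le|\xi_i|$ and $\hat\xi_1=\xi_1$.

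Let $i$ be the last index with $|\xi_i|>1/K$, or $0$ if there is none. If $i\ge1$, then $\|W^{-\ell}u_{i+1}-u_i\|\le2\nu$, and (B.3) gives
$$|\langle v_{a_{i+1}},\tau VW^\ell x\rangle|\ge\tau(1/K-2\gamma)\ge2k\gamma .$$
The thresholds at $a_1,\dots,a_{i+1}$ then vanish. So $\hat\xi$ and $\xi$ agree in their first $\min\{i+1,k\}$ coordinates, and (C1) gives (B.4).

**Step 2: the program.** Apply Theorem 3.1 to $\phi=\frac17h\circ\hat\xi$ on $[-4R,4R]^{2m}$. The resulting $B,E,H,q$ are fixed, and do not depend on $W$, $V$ or the path.

The lower-level variables are $p=(p_0,\dots,p_\ell)$, with $p_j\in\mathbb R^d$, and $y$. The only constraints are $By\ge0$. With $\bar z=(Vx,\frac\mu8Vp_\ell)$, define
$$g=\tfrac12\|p_0-\mu x\|^2+\tfrac12\sum_{j=1}^\ell\|p_j-(1-\mu)Wp_{j-1}\|^2+\Big[\tfrac12\|y\|^2-\langle2E^\top\bar z+q,y\rangle+\|\bar z\|^2\Big],$$
$$f=7Hy+\Psi(x),\qquad\Psi(x)=30\big(\sqrt{R^2+\|x\|^2}-R\big).\tag{B.5}$$
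Terms of $g$ that involve only $x$ are dropped.

By Theorem 3.1, the minimum of the bracket over $y$ does not depend on $p$. So the lower-level solution has $p_j=\mu(1-\mu)^jW^jx$ and $\bar z=(Vx,\tau VW^\ell x)$. This solution is $6$-Lipschitz in $x$, and its value at $x=0$ is the same for all instances.

We obtain $F=F_0+\Psi$, where $F_0(x)=7\phi(\pi\bar z)$. The function $F_0$ is $18$-Lipschitz and is bounded below by $\inf h$. By (B.4), it equals $h(U^\top x)$ for $\|x\|\le2R$. In particular, $F(0)-\inf F\le1$.

Let $Q$ be the Hessian of $g$ in $(p,y)$. The terms outside the bracket contribute between $\mu^2\|p\|^2$ and $4\|p\|^2$ to its quadratic form. The term coupling $p$ and $y$ has absolute value at most $\mu\|p\|\|y\|$. Hence
$$\tfrac12\,\mathrm{diag}(\mu^2I,\ I)\preceq Q\preceq5I .$$
The condition number is at most $10/\mu^2\le\kappa$. The lower bound on $Q$ also gives $\|Q^{-1/2}c\|\le10$ and $\|Q^{-1/2}P\|\le6$. After multiplying $g$ by $2/\mu^2$ and dividing $f$ by $100$, the program belongs to $\mathcal Q(d,\kappa)$ and $f$ is $1$-Lipschitz. We keep the unscaled $f$ until the end.

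**Step 3: points that miss the late directions are not stationary.** Suppose $|\langle u_l,x\rangle|\le2\nu\|x\|$ for all $k/2<l\le k$. Every element of $\partial_{\delta/2}F(x)$ has the form $s+\nabla\Psi(x)+e$, where $s\in\partial_{\delta/2}F_0(x)$ and $\|e\|\le15/R\le\epsilon/8$.

If $\|x\|\ge R$, then $\|\nabla\Psi(x)\|\ge21$, so this element has norm at least $2$.

If $\|x\|<R$, put $\xi=U^\top x$. Then $s=Us'$ for some $s'\in\partial_\delta h(\xi)$. We have $|\xi_l|\le\gamma\le1/K$ for $l>k/2$, so (C2) gives $\|s\|\ge\epsilon/2$. By (C3),
$$\langle s,x\rangle=\langle s',\xi\rangle\ge-K-\delta\ge-2K .$$
Since $\nabla\Psi(x)=\vartheta x$ with $0<\vartheta\le30/R$,
$$\|s+\nabla\Psi(x)\|^2\ge\frac{\epsilon^2}4-\frac{120K}R\ge(0.4\,\epsilon)^2 .$$
The last inequality holds for large $d$ because $K^3/R\le d^{-1/200}$.

In both cases $\mathrm{dist}(0,\partial_{\delta/2}F(x))>\epsilon/4$.

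**Step 4: simulation.** A batch of $d^{1/10}$ calls can be answered with two rounds of products. The second round is needed only for $V^\top Vp_\ell$.

Suppose the algorithm uses $T$ batches, with $2T<\ell\lfloor k/2\rfloor$. Then $r_l>2T$ for all $l>k/2$. By Lemma 4.3, with probability at least $0.99$, the instance satisfies (b) and the output satisfies the hypothesis of Step 3. Averaging gives a fixed instance satisfying (b) on which the algorithm fails with probability at least $0.99$.

Dividing $f$ by $100$ turns $\epsilon/4$ into $\epsilon/400$, and $\ell\lfloor k/2\rfloor=\Omega(k\sqrt\kappa\log d)$. ∎

## C Proofs from Section 5

### C.1 Proof of Lemma 5.2

Split the $k$ coordinates into consecutive blocks $I_1,\dots,I_J$ of size $n$. Define
$$\mathsf a_j=\frac1n\sum_{l\in I_j}\mathrm{clip}(\xi_l+3,0,6),\qquad\mathsf b_j=\frac1n\sum_{l\in I_j}\mathrm{clip}(\xi_l-1,0,1),\qquad\mathsf b_{J+1}=0 .$$
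Put $h_0=-8J$. For $i\in I_j$, put
$$h_i=-\xi_i-\frac ik-\sqrt n\,\mathsf b_{j+1}-\sum_{j'<j}\mathsf a_{j'}-\sum_{j'\ge j}\min\{\mathsf a_{j'},16\mathsf b_{j'+1}\}.$$
Finally, let
$$\tilde h(\xi)=\max_{0\le i\le k}h_i(\xi)+\frac1n\sum_l(-\xi_l-1)_+ .$$

Every term is nonincreasing in every coordinate. The functions $\mathsf a_j$ and $\mathsf b_j$ are $n^{-1/2}$-Lipschitz and depend only on block $j$. Since $J\le n$, the function $\tilde h$ is $20$-Lipschitz. Also $\tilde h(0)\le0$ and $\tilde h\ge-8J$.

Each affine piece of $\tilde h$ has constant term at most $\sqrt n+16J\le17J$. Hence
$$\langle s,\xi\rangle\ge-25J\qquad\text{for all }s\in\partial\tilde h(\xi).\tag{C.1}$$

**The chain property.** Suppose $|\xi_l|\le1/(3k)$ for all $l>i$, and let $i+1\in I_j$. Then $\mathsf b_{j'}=0$ for $j'>j$, so all the minima with $j'\ge j$ vanish. For $l>i+1$,
$$h_l-h_{i+1}\le\frac2{3k}-\frac1k<0 .$$
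On this region, neither $h_0,\dots,h_{i+1}$ nor the last sum in $\tilde h$ depends on the coordinates beyond $i+1$. The same is therefore true of $\tilde h$.

**Nonstationarity.** Fix $\xi$ with $\mathsf b_J(\xi)=0$. We find a set $I$ of at most $3n$ coordinates such that
$$\langle\nabla\tilde h(\xi'),\mathbf 1_I\rangle\le-\tfrac19\qquad\text{for almost all }\xi'\text{ with }\|\xi'-\xi\|\le\sqrt n/32.\tag{C.2}$$
For such $\xi'$, at most $n/1024$ coordinates move by $1$ or more, and each $\mathsf b_j$ moves by at most $1/32$. Note that $\frac18-\frac1{1024}>\frac19$.

Let $S=\{l:\xi_l\le-2\}$. If $|S|\ge n/8$, take $I\subseteq S$ of size $n/8$. The last sum in $\tilde h$ then gives (C.2), because the maximum is nonincreasing.

Now suppose $|S|<n/8$. Let $j$ be the first block with $\mathsf b_j(\xi)\le3/4$, and take $I=I_{j-1}\cup I_j\cup S$, with $I_0=\emptyset$. At least $n/4$ coordinates of $\xi$ in $I_j$ are below $2$, so at least $n/8$ lie in $(-2,2)$. Thus $\langle\nabla\mathsf a_j(\xi'),\mathbf 1_I\rangle\ge1/9$.

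Fix $i_0\in I_j$ with $\xi_{i_0}<2$. Then
$$h_{i_0}(\xi')\ge-3-\tfrac{33}{32}\sqrt n-6J>h_0,$$
so $h_0$ is inactive at $\xi'$. By monotonicity, it suffices to show that each active $h_i$ either has $i\in I$ or contains the term $-\mathsf a_j$. There are two cases.

*Case 1: $\mathsf b_{j+1}(\xi)\ge1/2$.* Then $16\mathsf b_{j+1}(\xi')>6\ge\mathsf a_j(\xi')$, so every $h_i$ with $i\ge1$ contains $-\mathsf a_j$.

*Case 2: $\mathsf b_{j+1}(\xi)<1/2$.* Every $h_i$ from a block after $j$ contains $-\mathsf a_j$. It remains to rule out $i\in I_{j'}\setminus S$ with $j'\le j-2$.

At $\xi'$, every block before $j$ has $\mathsf b\ge\frac34-\frac1{32}$. So the minima with indices $j',\dots,j-2$ equal their first arguments, and the sums in $h_i$ and $h_{i_0}$ differ only at index $j-1$, by at most $6$. Therefore
$$h_i(\xi')-h_{i_0}(\xi')\le\Big(4+\frac{\sqrt n}{16}\Big)+1-\sqrt n\Big(\frac14-\frac1{16}\Big)+6=11-\frac{\sqrt n}8<0 .$$
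Such an $h_i$ is inactive, which proves (C.2).

It follows that
$$\mathrm{dist}\big(0,\partial_{\sqrt n/40}\tilde h(\xi)\big)\ge\frac1{9\sqrt{3n}}\ge\frac1{16\sqrt n}.$$

**Normalization.** Set $h(\xi)=\tilde h(2J\xi/5)/(8J)$. This function is $1$-Lipschitz and satisfies $h(0)-\inf h\le1$. With $K=2k^2$, the chain property gives (C1), and inequality (C.1) gives (C3). The last display gives (C2), with radius $\sqrt n/(16J)$ and accuracy $1/(320\sqrt n)$. ∎

### C.2 Proof of Proposition 5.3

If $c=0$, then $F$ is known and no call is needed. Otherwise rescale $y$ and $g$ so that $\|c\|=1$ and $Q$ is unchanged. Assumption 2.1 then gives $\|P\|\le\kappa$.

**A gradient estimator.** Fix $\alpha\in(0,1)$ and put $t=\alpha\delta/(4d)$. Let $y_t(x)$ and $g_t^*(x)$ be the minimizer and the minimum of $g(x,y)+t\langle c,y\rangle$ over the polyhedron. Define
$$F_t=\frac{g_t^*-g_0^*}t+\Psi,\qquad\text{so that}\qquad\nabla F_t=-\frac{P^\top(y_t-y_0)}t+\nabla\Psi .$$
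By (2.1), $\|\nabla F_t\|\le1$ and $\|y_t-y_0\|\le t$. Since $\langle c,y_t\rangle\le(g_t^*-g_0^*)/t\le\langle c,y_0\rangle$, we also have $|F_t-F|\le t$.

Let $\zeta$ be uniform in the ball of radius $\delta/2$, and put $\bar F(x)=\mathbb EF(x+\zeta)$. The divergence theorem gives
$$\|\mathbb E\nabla F_t(x+\zeta)-\nabla\bar F(x)\|\le2dt/\delta=\alpha/2 .$$
Compute $y_t$ and $y_0$ at $x+\zeta$ to accuracy $\alpha t/(4\kappa)$ by accelerated projected gradient descent [14], started at $y^*(0)$. This takes $O\big(\sqrt\kappa\log\frac{d\kappa(1+\|x\|)}{\alpha\delta}\big)$ calls. It yields an estimator of $\nabla\bar F(x)$ with norm at most $2$ and bias at most $\alpha$.

**The outer loop.** We use the conversion of [9], with $T$ steps divided into epochs of length $M$. Put $D=\delta/(2M)$ and $x_0=0$. At step $n$, set $x_n=x_{n-1}+\Delta_n$, and draw the estimator $\tilde g_n$ at a uniform point $z_n$ of the segment $[x_{n-1},x_n]$. Choose $\Delta_n$ in the ball of radius $D$ by online gradient descent, restarted in each epoch.

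At each step,
$$\mathbb E[\bar F(x_n)-\bar F(x_{n-1})]\le\mathbb E\langle\tilde g_n,\Delta_n\rangle+\alpha D .$$
Over one epoch, the regret bound and orthogonality of martingale differences give
$$\sum\langle\tilde g_n,\Delta_n\rangle\le-D\Big\|\sum\tilde g_n\Big\|+4D\sqrt M,\qquad\mathbb E\Big\|\sum\big(\tilde g_n-\nabla\bar F(z_n)\big)\Big\|\le\alpha M+2\sqrt M .$$
Since $\bar F(0)-\inf\bar F\le2$, a uniformly random epoch satisfies
$$\mathbb E\Big\|\frac1M\sum\nabla\bar F(z_n)\Big\|\le\frac2{DT}+\frac6{\sqrt M}+2\alpha .$$

The average on the left belongs to $\partial_\delta F$ at the starting point of the epoch, and we output that point. Choose $\alpha\asymp\epsilon$, $M\asymp\epsilon^{-2}$ and $T\asymp\delta^{-1}\epsilon^{-3}$ so that the right side is at most $\epsilon/2$. Markov's inequality gives success probability at least $1/2$. All iterates have norm at most $T$, so the number of calls is as stated. ∎

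### C.3 Proof of Theorem 5.4

Use Lemma 4.3 with $k=1$ and $\ell=\lfloor\frac1{20}\log_2d\rfloor$, and assume (b). Write $v=v_{a_2}$ and $u=V^\top v$. Put $R=10^4$, $\gamma=3R\nu$ and $\tau=2^{-\ell}$. For large $d$ we have $\tau>4\gamma$.

**The program.** The lower-level variables are $p_0,\dots,p_\ell\in\mathbb R^d$, $z^\pm\in\mathbb R^m$, $y^\pm\in\mathbb R$ and $s^\pm\in\mathbb R^N$. Define
$$\begin{aligned}g={}&\tfrac12\|p_0-e_1\|^2+\tfrac12\sum_{j=1}^\ell\|p_j-\tfrac12Wp_{j-1}\|^2+\tfrac12\|z^+-V(x+p_\ell)\|^2\\&+\tfrac12\|z^-+Vx\|^2+\tfrac12\sum_\pm\big((y^\pm)^2+\|s^\pm\|^2\big).\end{aligned}$$
For each leaf $a$ and each sign, impose the constraint
$$y^\pm+s_a^\pm-\langle v_a,z^\pm\rangle\ge-\gamma .$$
Let $f=y^--y^++\Psi(x)$, with $\Psi$ as in (B.5) for the present $R$.

Each constraint has its own variable $s_a^\pm$, so $BB^\top\succeq I$. The rows have norm at most $3$ by (a). The function $g$ is half the squared residual of a block triangular system in the lower-level variables. The matrix of this system has norm at most $4$, and its inverse has norm at most $7$.

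Together with (2.1) and $B^\top\lambda^*=\nabla_yg$, these facts give all the listed properties except the gap. By (2.1), the function $F_0:=F-\Psi$ is $4$-Lipschitz. Since $\Psi(x)\ge30(\|x\|-R)_+$, the gap is at most $4R$.

**The lower-level solution for $\|x\|\le2R$.** The unconstrained minimizer has $z^\pm=\bar z^\pm$, where
$$\bar z^+=V(x+\tau w_\ell),\qquad\bar z^-=-Vx .$$
Keep only the two constraints of the leaf $a_2$. The KKT conditions then give $y^\pm=s^\pm_{a_2}=\lambda^\pm$ and $z^\pm=\bar z^\pm-\lambda^\pm\Sigma^\pm v$, where
$$\lambda^\pm=\frac{(\langle v,\bar z^\pm\rangle-\gamma)_+}{2+v^\top\Sigma^\pm v},\qquad\Sigma^-=I,\qquad\Sigma^+=I+\Big(\sum_{j=0}^\ell4^{-j}\Big)VV^\top .$$
Every decoy satisfies $|\langle v_a,\bar z^\pm\rangle|\le\gamma$ and $|v_a^\top\Sigma^\pm v|\le1$. Its constraints therefore hold with $s_a^\pm=0$, so this point solves the full lower-level problem.

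Thus $F_0=\lambda^--\lambda^+$ is a function of $\xi=\langle u,x\rangle$. Both denominators are at most $6$. The multiplier $\lambda^-$ is positive for $\xi<-\gamma$, and $\lambda^+$ is positive for $\xi>\gamma-\tau/2$. These two ranges cover the line, so $F_0$ has slope at most $-1/6$ in $\xi$ throughout the ball.

**Conclusion.** Suppose $|\langle u,x\rangle|\le2\nu\|x\|$.

If $\|x\|\ge R$, then $\|\nabla\Psi(x)\|\ge21$, while $F_0$ is $4$-Lipschitz and $\nabla\Psi$ is $(30/R)$-Lipschitz. So $x$ is not $(1,1/8)$-stationary.

If $\|x\|<R$, every element of $\partial_1F(x)$ has inner product with $-u$ at least
$$\frac{\|u\|^2}6-60\nu-\frac{60}R\ge0.15 .$$
Since $\|u\|\le1+\nu$, again $x$ is not $(1,1/8)$-stationary.

A call can be answered with two rounds of products. An algorithm making fewer than $\ell/2$ calls therefore outputs such a point, on an instance satisfying (b), with probability at least $0.99$. Averaging fixes the instance. ∎
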